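# Stable Opinions on Networks: A Dichotomy for Polyhedral Voting Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study opinion diffusion in weighted networks where each voter adopts the outcome of an election among her neighbors, and where some vertices are zealots with fixed opinions. For every finite family of polyhedral (piecewise linear) voting rules, we determine whether a stable state is guaranteed to exist. The answer depends on one finite matrix. Stable states exist on all undirected networks exactly when each irreducible block of this matrix is symmetric after rescaling, or nonnegative after sign changes. In that case one can be found in polynomial time, for unary weights. In every other case, deciding whether one exists is NP-complete. It follows that, among neutral polyhedral rules that return the majority ranking whenever there is one, only Kemeny's rule guarantees a stable state. We also obtain a converse to the classical existence theorems for pure equilibria of nondegenerate symmetric games played on networks.

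## 1 Introduction

A campaign changes the minds of some voters, and these voters go on to influence others. To measure the effect of the campaign, one usually lets this process run until opinions settle. Faliszewski, Gonen, Koutecký, and Talmon [10] gave a general framework for computing optimal campaigns in this setting. They proposed to view diffusion as a sequence of *local elections*: a voter applies a voting rule, such as Kemeny or Borda, to the opinions around her and adopts the result. Different groups of voters may use different rules. They observed that such processes may never stabilize, took the number of diffusion steps as an extra parameter, and asked for conditions that ensure convergence.

We answer the question on which every notion of convergence depends: *for which rules is there always a state to converge to?* If no stable state exists, then no initial state, update order, or amount of randomness can produce one.

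Two reasons for the existence of stable states are classical. If influence is reciprocal, then there is a potential function [13, 17]. If influence is monotone, then a Tarski-type argument applies [26, 27]. We show that, for polyhedral rules, there is no third reason. Our contributions are the following.

1. **A dichotomy (Theorem 1).** We attach a *switch matrix* to each finite family of polyhedral rules. If each of its components is reciprocal or cooperative, then every weighted undirected network with zealots has a stable state, computable in polynomial time for unary weights. Otherwise, existence fails already when the voters form an edge or a cycle, and deciding it is NP-complete. On directed networks the same holds with cooperative components only.

2. **A characterization of Kemeny's rule (Theorem 2).** Take any neutral polyhedral ranking rule, other than Kemeny's, that returns the majority ranking whenever there is one. Then there is a weighted undirected network, even without zealots, and an initial state from which *no* order of updates converges. We also show that mixing Kemeny voters with Borda voters can destroy all stable states, although each rule alone guarantees one.

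3. **A converse for network games (Theorem 3).** Consider a symmetric two-player game with nonzero cross-differences. It has a pure equilibrium on every weighted undirected network, for all private preferences of the players, exactly when it is a potential game, a supermodular game, or a rank-one game of strategic substitutes.

Our model has limits. The network is fixed, and a voter does not count her own opinion. Thus we do not cover processes in which opinions determine who listens to whom, such as the basic process of [10]. Also, our positive result constructs a stable state; it does not say that diffusion reaches one from every initial state.

Section 2 discusses earlier work. Section 3 gives the model and states the dichotomy, whose two halves are proved in Sections 4 and 5. Section 6 contains the applications, and Section 7 lists open problems.

## 2 Related Work

### 2.1 Diffusion in Social Networks

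Goles and Olivos [13] proved that synchronous threshold dynamics with symmetric weights have period at most two. Poljak and Sůra [21] extended this to plurality, and Poljak and Turzík [22] to subgradients of convex functions. The energy function in our Lemma 4 comes from this line of work.

For rankings, Brill et al. [6] study diffusion by pairwise swaps, Bredereck et al. [5] prove convergence of Kemeny updates for single-peaked opinions, and Boudourides [4] studies oscillations of Borda dynamics. Chistikov et al. [8] show that convergence of majority dynamics on directed networks is PSPACE-complete. These papers treat particular rules or give sufficient conditions. We know of no earlier classification of the voting rules that guarantee a stable state.

### 2.2 Existence of Pure Equilibria

Pure equilibria exist in finite potential games [17], in supermodular games [27], and in aggregative games of strategic substitutes [9]. Necessary and sufficient conditions for guaranteed existence are known for weighted congestion games [16] and for cost-sharing games [15]. Papadimitriou and Peng [20] and Gilboa [12] classify the complexity of equilibrium existence in public goods games, where each player has two actions. Cao and Yang [7] prove hardness for networks of conformists and rebels, which resemble one case of our reduction.

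### 2.3 Other Related Work

Polyhedral rules are essentially the hyperplane rules of Mossel et al. [19], with an arbitrary finite set of outcomes. Young and Levenglick [28] characterized Kemeny's rule by neutrality, a Condorcet condition, and reinforcement. Theorem 2 assumes no reinforcement.

We borrow several ideas. The role of negative cycles in ruling out fixed points is familiar from automata networks [2, 23]. Passing fixed points between comparable monotone maps is standard in order theory [1, 24]. Directed circuits have been simulated in undirected networks by Goles et al. [14], who use the update schedule for this purpose. Finally, we use the theorem of Saks and Yu [25] from mechanism design.

## 3 Formal Model and Combinatorial Problem

### 3.1 Opinions and Voting Rules

Let $X$ be a finite set of *opinions*, for example all rankings of $m$ candidates. We identify each opinion with the corresponding unit vector of $\mathbb R^X$. A *profile* is a point of the simplex $\Delta$ spanned by these vectors. We write $V$ for the space of vectors whose entries sum to zero.

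**Definition 1 (polyhedral rule).** Let $H$ be a finite set of nonzero linear functions on $\mathbb R^X$ with integer coefficients. A profile is *generic* if its entries are positive and no function in $H$ vanishes on it. The *cells* are the connected components of the set of generic profiles. A *polyhedral rule* $f$ labels each cell with an opinion. For $p\in\Delta$, the set $f(p)$ of tied outcomes consists of the labels of all cells whose closure contains $p$.

For generic $p$ we identify $f(p)$ with its only element. Kemeny, ranked pairs, STV, and the nonconstant rational scoring rules are polyhedral. Throughout, $\mathcal F$ is a fixed finite family of polyhedral rules on $X$. We may assume that they share the set $H$. Constants may depend on $\mathcal F$.

### 3.2 Networks and Stable States

An *$\mathcal F$-network* has a finite set of vertices and nonnegative integer weights $W_{vu}$, with $W_{vv}=0$. Here $W_{vu}$ is the weight that $v$ gives to $u$. The network is *undirected* if $W$ is symmetric. Each vertex $v$ is one of the following:

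- a *zealot*, with a fixed opinion;
- a *voter*, with a rule $f_v\in\mathcal F$ and with $W_v=\sum_u W_{vu}>0$.

A vertex may stand for a cluster of people who act together. The *size* $w$ of the network is its number of vertices plus its total weight.

A *state* $\xi$ gives each vertex an opinion, with each zealot holding its fixed one. Voter $v$ sees the profile
$$p_v(\xi)=\frac1{W_v}\sum_u W_{vu}\,\xi_u .$$
An *update* of $v$ replaces $\xi_v$ by a member of $f_v(p_v(\xi))$. The state is *stable* if $\xi_v\in f_v(p_v(\xi))$ for every voter $v$.

> **$\mathcal F$-Stability**
> **Input:** An $\mathcal F$-network.
> **Question:** Does it have a stable state?

**Example 1.** Let STV rank the candidates $a,b,c$ in reverse order of elimination. Join voters $u$ and $v$ by an edge of weight 2. Join $u$ to zealots with opinions $abc$, $bca$, $cab$ by edges of weights $6,4,5$, and join $v$ to such zealots by edges of weights $2,3,2$.

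Voter $u$ adopts $abc$ if $v$ ranks $b$ first, and $cab$ otherwise. Voter $v$ answers $abc$ with $abc$, and answers $cab$ with $bca$. So no state is stable.

### 3.3 Switches and the Dichotomy

**Definition 2 (switch matrix).** A *switch* $i$ consists of a rule in $\mathcal F$ and two cells that share a facet and have different labels $x_i,y_i$ under this rule. Let $d_i=x_i-y_i$. Let $n_i$ be a rational linear function that vanishes on the facet and is positive on the cell labeled $x_i$. The *switch matrix* has entries
$$M_{ij}=n_i(d_j).$$

Thus $M_{ij}$ measures how a neighbor who crosses switch $j$ pushes a voter who is balanced on switch $i$. The definition leaves two choices. We may *rescale* a switch, multiplying $n_i$ by a positive rational. We may also *reverse* it, replacing $(n_i,d_i)$ by $(-n_i,-d_i)$.

Draw an arc $j\to i$ whenever $M_{ij}\ne0$. A *component* is a strongly connected component $S$ of this digraph, and $M_S$ is the corresponding principal submatrix.

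**Definition 3.** A component $S$ is *reciprocal* if its switches can be rescaled so that $M_S$ is symmetric. It is *cooperative* if some of its switches can be reversed so that $M_S$ is nonnegative.

Both properties can be tested by propagating the scale factors, or the signs, along a spanning tree.

**Example 2.** Suppose that a rule chooses the opinion $x$ maximizing $x^{\top}Ap$, for a symmetric rational matrix $A$ with distinct rows. We can take $n_i(p)=d_i^{\top}Ap$, so $M$ is symmetric. Kemeny and Borda have this form. For Kemeny, $A(x,y)$ counts the pairs on which $x$ and $y$ agree. For Borda, it is the inner product of their score vectors.

**Example 3.** Let $X=\{0,1,2\}$. Some voters adopt the median of their neighbors' opinions, and the others adopt the rounded mean. Up to repeated switches,
$$M=\begin{pmatrix}2&0&2&0\\0&2&0&2\\1&1&1&1\\1&1&1&1\end{pmatrix}.$$
There is one component. It is cooperative, but it is not reciprocal, since $M_{14}=0\neq M_{41}$.

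**Theorem 1.** *Fix a finite family $\mathcal F$ of polyhedral rules.*

*(a) If every component is reciprocal or cooperative, then every undirected $\mathcal F$-network has a stable state, and one can be found in time polynomial in $w$.*

*(b) Otherwise, some undirected $\mathcal F$-network whose voters form an edge or a cycle has no stable state. Moreover, $\mathcal F$-Stability is NP-complete on undirected networks with bounded degrees and weights.*

*For directed networks, both statements hold with "cooperative" in place of "reciprocal or cooperative".*

## 4 Existence of Stable States

The matrix $M$ only describes what happens across single facets. The following lemma lets us pass from this local information to arbitrary pairs of profiles.

**Lemma 1.** *Let $f\in\mathcal F$ and let $p,q$ be generic. Then $f(q)-f(p)=\sum_j t_jd_j$ for some $t_j\in\{-1,0,1\}$ such that $t_jn_j(p)<0<t_jn_j(q)$ whenever $t_j\neq0$.*

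*Proof.* Move $p$ and $q$ within their cells so that the segment between them crosses the hyperplanes one at a time. This changes no sign of any $n_j$. The segment crosses each hyperplane at most once. Add up the changes of label along it. ∎

### 4.1 Reduction to One Component

Fix a rational generic profile $p^*$. For $p\in\Delta$, the points $(1-\eta)p+\eta p^*$ lie in a single cell for all small $\eta>0$. Let $\hat f(p)$ be its label. Then $\hat f(p)\in f(p)$. By Lemma 1, for all $p,q\in\Delta$,
$$\hat f(q)-\hat f(p)=\sum_j t_jd_j,\qquad\text{where } t_jn_j(q-p)>0\text{ whenever }t_j\ne0. \tag{1}$$

Order the components as $S_1,\dots,S_r$ so that no arc leads from a later component to an earlier one. For vectors $p,q$, write $p\equiv_k q$ if $n_i(p)=n_i(q)$ for all $i\in S_1\cup\dots\cup S_k$. If $p\equiv_kq$, then only switches of later components occur in (1). These have $d_j\equiv_k0$, so
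$$p\equiv_k q\ \Longrightarrow\ \hat f(p)\equiv_k\hat f(q). \tag{2}$$

Let $F(\xi)$ be the state in which each voter $v$ holds $\hat f_v(p_v(\xi))$. Call $\xi$ *$k$-stable* if $F(\xi)_v\equiv_k\xi_v$ for all $v$. Every state is $0$-stable. If $\xi$ is $r$-stable, then $p_v(F(\xi))\equiv_r p_v(\xi)$ for every voter $v$. By (1) we get $F(F(\xi))=F(\xi)$, so $F(\xi)$ is stable.

It therefore suffices to turn a $(k-1)$-stable state $\xi^0$ into a $k$-stable one. Put $S=S_k$ and $\pi=(n_i)_{i\in S}$. If $p\equiv_{k-1}q$, then applying $\pi$ to (1) gives
$$\pi\big(\hat f(q)-\hat f(p)\big)=M_S\,t,\qquad\text{where } t_j\pi_j(q-p)>0\text{ whenever }t_j\neq0. \tag{3}$$

Let $\Omega$ be the set of states $\xi$ with $\xi_v\equiv_{k-1}\xi^0_v$ for all $v$. By (2), all states in $\Omega$ are $(k-1)$-stable, and updates by $\hat f_v$ do not leave $\Omega$. We must find $\xi\in\Omega$ with $\pi(F(\xi)_v)=\pi(\xi_v)$ for all $v$.

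### 4.2 Cooperative Components

In this case $F$ preserves a preorder on $\Omega$. We have no lattice and no least element to start from, so Tarski's theorem does not apply directly. Instead, we connect $F$ to a constant map by a zigzag of comparable maps.

**Lemma 2.** *If $S$ is cooperative, then a $k$-stable state can be found in polynomial time. The network may be directed.*

*Proof.* If $M_S=0$, then by (3) the value $\pi(F(\xi)_v)$ is the same for all $\xi\in\Omega$. So $F(\xi^0)$ is $k$-stable.

Otherwise, reverse switches so that $M_S\ge0$. By strong connectivity, every row of $M_S$ has a positive entry. Hence $z=\sum_{j\in S}d_j$ satisfies $\pi(z)>0$ in every coordinate, and $z\equiv_{k-1}0$. By (3),
$$p\equiv_{k-1}q\ \text{ and }\ \pi(p)\le\pi(q)\ \Longrightarrow\ \pi(\hat f(p))\le\pi(\hat f(q)). \tag{4}$$

For $h\in H$, each value $h(p_v(\xi))$ is zero or has absolute value at least $1/w$. So we can choose a rational $\eta=\Theta(1/w)$ such that
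$$\hat f_v\big((1-\eta)p_v(\xi)+\eta p^*\big)=F(\xi)_v$$
for all voters $v$ and states $\xi$. Choose a rational $\delta=\Theta(\eta)$ with $\eta p^*+\delta z\geq0$. For $\lambda\in[0,1]$ and $\varepsilon\in\{0,\delta\}$, define a map on states by
$$F_{\lambda,\varepsilon}(\xi)_v=\hat f_v\Big((1-\eta)\big[(1-\lambda)p_v(\xi^0)+\lambda p_v(\xi)\big]+\eta p^*+\varepsilon z\Big)$$
for each voter $v$.

For $\xi\in\Omega$, the argument of $\hat f_v$ is a profile that is $\equiv_{k-1}$-equivalent to $(1-\eta)p_v(\xi^0)+\eta p^*$. By (2), each of these maps sends $\Omega$ to itself. Write $\xi\le\xi'$ if $\pi(\xi_v)\le\pi(\xi'_v)$ for all $v$. By (4), each map preserves this preorder.

The map $F_{0,0}$ is constant, and $F_{1,0}=F$. Since $\pi(z)>0$ and $\pi$ is bounded on $\Delta$, implication (4) gives an integer $N=O(1/\delta)$ such that, pointwise on $\Omega$,
$$F_{0,0}\le F_{0,\delta}\ge F_{1/N,0}\le F_{1/N,\delta}\ge\dots\ge F_{1,0}.$$

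Say that $\xi$ is *settled* for a map $G$ if $\xi$ and $G(\xi)$ have the same $\pi$-values. The constant map has a settled state, namely its value. Suppose that $\xi$ is settled for $G$ and that $G\le G'$. Then
$$\xi\le G'(\xi)\le G'(G'(\xi))\le\cdots.$$
Each voter's $\pi$-value can increase fewer than $|X|$ times, so after $O(w)$ iterations we reach a state settled for $G'$. The case $G\ge G'$ is symmetric.

Following the zigzag, we obtain a state settled for $F$ after $O(w^2)$ iterations in total. This state is $k$-stable. ∎

### 4.3 Reciprocal Components

We use the following theorem of Saks and Yu [25]; see also Ashlagi et al. [3] for the finite-valued form.

**Fact.** *Let $D\subseteq\mathbb R^X$ be convex. Let $\phi:D\to\mathbb R^X$ have finite range and satisfy $\langle\phi(q)-\phi(p),q-p\rangle\ge0$ for all $p,q\in D$. Then*
$$\sum_{s=1}^{\ell}\langle\phi(p_s)-\phi(p_{s-1}),p_s\rangle\ge0$$
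*for all $p_1,\dots,p_\ell\in D$, where $p_0=p_\ell$.*

Rescale so that $M_S$ is symmetric. Let $Q$ be its Moore–Penrose inverse. It is rational and symmetric, and $M_SQM_S=M_S$. Define
$$B(u,u')=\pi(u)^{\top}Q\,\pi(u'),\qquad L=\{u\in V: u\equiv_{k-1}0,\ \pi(u)\in\operatorname{Im}M_S\}.$$
If $q-p\in L$, then (3) gives
$$B\big(\hat f(q)-\hat f(p),\,q-p\big)=t^{\top}\pi(q-p)\ge0. \tag{5}$$
The inequality is strict when $\pi(\hat f(q))\ne\pi(\hat f(p))$, because then $t\neq0$.

**Lemma 3.** *Let $p_1,\dots,p_\ell=p_0$ be profiles whose differences lie in $L$, and let $o_s=\hat f(p_s)$. If $\pi(o_1)\ne\pi(o_0)$, then*
$$\Sigma=\sum_{s=1}^\ell B(o_s-o_{s-1},p_s)>0.$$

*Proof.* Replace each $p_s$ by $(1-\eta)p_s+\eta p^*$, for small $\eta$. This preserves the hypotheses and the outcomes, and multiplies $\Sigma$ by $1-\eta$. So we may assume that the profiles are generic.

By (5), the Fact applies to $\phi(p)=B(\hat f(p),\cdot)$ on $D=\Delta\cap(p_1+L)$. Move $p_1$ slightly toward $p_0$, staying inside its cell. This decreases $\Sigma$ by a positive multiple of $B(o_1-o_0,p_1-p_0)$, which is positive. The new sum is nonnegative by the Fact, so the original one was positive. ∎

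**Lemma 4.** *If $S$ is reciprocal and the network is undirected, then a $k$-stable state can be found in polynomial time.*

*Proof.* Start from $\xi^1=F(\xi^0)$. While some voter $v$ has $\pi(F(\xi)_v)\ne\pi(\xi_v)$, set $\xi_v$ to $F(\xi)_v$. We show that there are $O(w)$ such moves.

Every opinion that $v$ holds during this process has the form $F(\xi)_v$ with $\xi\in\Omega$. By (2) and (3), any two of these opinions differ by a vector in $L$. Hence any two profiles seen by the same voter during the process also differ by a vector in $L$.

Consider the function
$$\Phi(\xi)=\tfrac12\sum_{u,v}W_{uv}B(\xi_u,\xi_v),$$
which satisfies $|\Phi|=O(w)$. Since $W$ is symmetric with zero diagonal, a move of $v$ from $y$ to $x$ at profile $p$ changes $\Phi$ by $W_vB(x-y,p)$. The vector $W_vp$ is integral, so this change is an integer multiple of a fixed constant $\gamma>0$.

The moves of a voter $v$ trace a walk on at most $|X|$ values of $\pi$. Partition them into simple cycles and one simple path. By Lemma 3, the moves of each cycle contribute a positive amount to the total change of $\Phi$, hence at least $\gamma$. The path contributes at least $-O(W_v)$. Summing over all voters, there are $O(w)$ cycles, and therefore $O(w)$ moves. ∎

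*Proof of Theorem 1(a).* Apply Lemma 2 or Lemma 4 for $k=1,\dots,r$, and then apply $F$ once. In the directed case only Lemma 2 is needed. ∎

## 5 Intractability of the Remaining Cases

### 5.1 Voters as Threshold Gates

Zealots can hold a voter close to a chosen switch, where she behaves as a threshold gate.

**Lemma 5.** *Take a set of nodes with integer weights $W_{vu}\geq 0$ and $W_{vv}=0$. Give each node $v$ a switch $i(v)$ and a rational threshold $\theta_v$. For a $0/1$ vector $s$, put*
$$I_v(s)=\sum_uW_{vu}M_{i(v)i(u)}s_u-\theta_v.$$
*By adding zealots and scaling all weights, we obtain an $\mathcal F$-network whose stable states correspond to the vectors $s$ such that*
$$s_v=1\text{ whenever }I_v(s)>0,\qquad s_v=0\text{ whenever }I_v(s)<0.$$
*The network is undirected if $W$ is symmetric. If the degrees, weights, and thresholds come from a fixed finite set, then its degrees and weights are bounded.*

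*Proof.* For each switch $i$, fix a rational point $q_i$ in the relative interior of its facet. Its entries are positive. Also fix a rational vector $z_i$ with $n_i(z_i)=1$.

Let $v$ use the rule of the switch $i=i(v)$. Attach to $v$ one private zealot of each opinion, with edge weights given by the vector
$$Tq_i-\theta_vz_i-\sum_uW_{vu}\,y_{i(u)}.$$
For a large integer $T$ this vector is positive, and $v$ sees a profile close to $q_i$, whatever opinions the other nodes hold. Near $q_i$, the outcome set is $\{x_i\}$, $\{y_i\}$, or $\{x_i,y_i\}$, according as $n_i$ is positive, negative, or zero.

So in a stable state each node $u$ holds $y_{i(u)}+s_ud_{i(u)}$ for some $s_u\in\{0,1\}$. In any state of this form, the value of $n_i$ on the unnormalized profile of $v$ is exactly $I_v(s)$. Finally, multiply all weights by a common denominator. Under the last assumption of the lemma, this denominator and $T$ are constants. ∎

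### 5.2 Two Obstructions

Consider a walk $i_0\to i_1\to\dots\to i_\ell$ of switches. Its *sign* is the sign of $\prod_tM_{i_ti_{t-1}}$, and its *leak* is
$$\prod_{t=1}^{\ell}\frac{|M_{i_{t-1}i_t}|}{|M_{i_ti_{t-1}}|}.$$
A small leak means that influence passes forward along the walk more strongly than backward.

**Lemma 6.** *Let $S$ be a component that is not cooperative.*

*(i) Every switch of $S$ lies on a negative closed walk.*

*(ii) If $S$ is also not reciprocal, then it contains a negative closed walk with leak below $1/4$, or two switches with $M_{ij}M_{ji}<0$.*

*Proof.* (i) Suppose that all closed walks through $i$ are positive. Then all walks from $i$ to a given $j\in S$ have the same sign, since they can be closed by a common walk back to $i$. Reverse $j$ whenever this sign is negative. Now $M_S\ge0$, a contradiction.

(ii) Suppose first that some closed walk has leak below 1. Take a negative closed walk through one of its switches. Appending a large even number of copies of the first walk makes the leak smaller than $1/4$ and keeps the sign negative.

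Otherwise, every closed walk has leak at least 1. In particular its leak is nonzero, so its reversal is also a walk, with the inverse leak. Hence every closed walk has leak exactly 1. All walks from a fixed root to $j$ then have the same leak $\lambda_j>0$. After multiplying each $n_j$ by $\lambda_j$, we have $|M_{ij}|=|M_{ji}|$ throughout $S$. Since $S$ is not reciprocal, some pair of these entries has opposite signs. ∎

### 5.3 The Reductions

*Proof of Theorem 1(b).* The problem is in NP, because the closure of each cell is given by a fixed list of linear inequalities. We treat the two alternatives of Lemma 6(ii), using Lemma 5 in both.

**Case 1: a negative closed walk with leak below $1/4$.** Let the walk be $i_0\to\dots\to i_\ell=i_0$. Traversing it three times if necessary, we may assume $\ell\ge3$.

A *kernel* of a digraph is a $0/1$ labeling in which a vertex has label 1 exactly when all its in-neighbors have label 0. (This is the usual notion with all arcs reversed.) Deciding whether a kernel exists is NP-complete for digraphs with in-degrees and out-degrees at most two [11].

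Turn each vertex of such a digraph into a node with switch $i_0$. Replace each arc $a\to b$ by an undirected path from $a$ to $b$, called a *wire*. Its nodes have switches $i_0,\dots,i_\ell$, and its edges have weights $\omega_1,\dots,\omega_\ell$. At position $t$ of the wire, the predecessor and the successor enter the input with coefficients
$$\alpha_t=\omega_tM_{i_ti_{t-1}}\quad(1\le t\le\ell),\qquad \beta_t=\omega_{t+1}M_{i_ti_{t+1}}\quad(0\le t<\ell).$$
We choose the weights so that
$$|\alpha_t|>|\beta_t|\quad(0<t<\ell),\qquad|\alpha_\ell|>4|\beta_0|. \tag{6}$$
These conditions are strict lower bounds on the ratios $\omega_1/\omega_2,\dots,\omega_{\ell-1}/\omega_\ell,\ \omega_\ell/\omega_1$. The product of the bounds is four times the leak, which is below 1. So there are rational ratios with product 1 that satisfy them, and hence suitable positive integer weights.

Give the inner node at position $t$ the threshold $(\alpha_t+\beta_t)/2$. Its input is
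$$\alpha_t\big(s_{t-1}-\tfrac12\big)+\beta_t\big(s_{t+1}-\tfrac12\big).$$
By (6), it copies its predecessor if $\alpha_t>0$ and negates it otherwise, regardless of its successor. The walk is negative. So, when the inner nodes are stable, the wire contributes $-|\alpha_\ell|s_a$ plus a constant to $I_b$.

We can therefore choose $\theta_b$ so that
$$I_b=|\alpha_\ell|\Big(\tfrac12-\sum_{a\to b}s_a\Big)+\varepsilon_b,$$
where $\varepsilon_b$ is the contribution of the wires leaving $b$. By (6), $|\varepsilon_b|\le2|\beta_0|<|\alpha_\ell|/2$. Thus $I_b$ is positive if all in-neighbors of $b$ have label 0, and negative otherwise.

Stable states now correspond exactly to kernels, which proves NP-hardness. A directed triangle has no kernel, and it yields a network whose voters form a cycle.

**Case 2: two switches with $M_{ij}M_{ji}<0$.** After renaming and rescaling, $M_{ji}=1$ and $M_{ij}=-1$. Join an $i$-node with threshold $-1/2$ to a $j$-node with threshold $1/2$ by an edge of weight 1. The second node copies the first, and the first negates the second. So there is no stable state.

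For hardness, we reduce from monotone 1-in-3-SAT with three occurrences of each variable, which is NP-complete [18]. For each variable $v$, create an $i$-node with threshold $-3$. For each clause $C$, create two $j$-nodes, with thresholds $1/2$ and $3/2$. Join both to the three variables of $C$ by edges of weight 1.

Let $z_C=\sum_{v\in C}s_v$. When the two nodes of $C$ are stable, their values sum to $1+\operatorname{sgn}(z_C-1)$. Each variable then has input
$$I_v=-\sum_{C\ni v}\operatorname{sgn}(z_C-1).$$
If every $z_C$ equals 1, then every variable has $I_v=0$, and the state is stable. Conversely, in a stable state $(s_v-\frac13)I_v\ge0$ for every variable. Summing gives
$$0\le\sum_v\big(s_v-\tfrac13\big)I_v=-\sum_C|z_C-1|.$$
So every clause contains exactly one true variable.

**Directed networks.** If a component is not cooperative, Lemma 6(i) gives a negative closed walk. Repeat Case 1 with wires that consist of forward arcs of weight 1. Then every $\beta_t$ is zero, and (6) holds automatically. ∎

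**Remark 1.** The edge and the cycle built above involve no ties. They therefore remain counterexamples under every tie-breaking convention, and also when each voter gives her own opinion a sufficiently small weight. The NP-hardness proof in Case 2 does use ties.

## 6 Applications

### 6.1 Kemeny's Rule

Let $X$ be the set of rankings of $m\ge3$ candidates. The *margin* $\mu_{ab}$ is the linear function equal to $1$ on rankings that put $a$ above $b$, and to $-1$ on the others. Put
$$K(u,u')=\sum_{\{a,b\}}\mu_{ab}(u)\,\mu_{ab}(u').$$
Kemeny's rule returns the rankings $x$ that maximize $K(x,p)$.

A rule is *neutral* if it commutes with permutations of the candidates. It is *majoritarian* if $f(p)=\{x\}$ whenever $\mu_{ab}(p)>0$ for all $a$ ranked above $b$ in $x$.

**Theorem 2.** *Let $f$ be a neutral, majoritarian, polyhedral rule on rankings of $m\ge3$ candidates. Every undirected $\{f\}$-network has a stable state if and only if $f$ is Kemeny's rule.*

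*For every other such $f$, the problem $\{f\}$-Stability is NP-complete on undirected networks. Moreover, some undirected network without zealots has an initial state from which no sequence of updates reaches a stable state.*

*Proof.* Kemeny's rule guarantees stable states by Example 2 and Theorem 1.

For the converse, enlarge $H$ so that it contains all margins and is closed under permutations of the candidates. These permutations then act on the switches.

Let $x$ and $y$ differ by one swap of adjacent candidates $a,b$, with $a$ above $b$ in $x$. Near $(x+y)/2$, the outcome is $x$ or $y$ according to the sign of $\mu_{ab}$. This gives a *majority switch*, with $n=\mu_{ab}$ and $d=x-y$. The vectors $d$ of the majority switches span $V$. Two majority switches have $M_{ij}=\pm2$ if they concern the same pair of candidates, and $M_{ij}=0$ otherwise. So all majority switches of the pair $\{a,b\}$ lie in one component, $S_{ab}$.

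*Step 1: there is only one component.* Each $n_i$ is nonzero on $V$, so each switch receives an arc from a majority switch. A component with no arcs entering it is therefore some $S_{ab}$. By neutrality, no $S_{ab}$ has arcs entering it. Each switch also sends an arc to a majority switch, because its two labels disagree on some pair. Hence every component has the form $S_{ab}$.

If $S_{ab}=S_{ac}$ for some distinct $a,b,c$, then by neutrality this holds for all such triples, and all components coincide. Suppose this is not so. Fix $a,b$. The pairs whose component is $S_{ab}$ then form a matching $P$.

For $i\in S_{ab}$, the value $n_i(x)$ is unchanged by adjacent swaps of pairs outside $P$. Any two rankings are connected by adjacent swaps of pairs on which they disagree. So $n_i(x)$ depends only on how $x$ orders the pairs in $P$.

Take a profile $p$ with nonzero margins. Treat the pairs in $P$ and the remaining single candidates as blocks, and fix an order of these blocks. Rearrange every vote in $p$ into this order, keeping its order within each pair. The resulting profile $q$ has a transitive majority relation, and $\mu_{ab}(q)=\mu_{ab}(p)$.

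Listing $S_{ab}$ as the first component, we have $q\equiv_1p$. By (2), $\hat f(p)$ orders $a$ and $b$ as $\hat f(q)$ does, that is, as the majority in $p$ does. This holds for every pair, which is impossible when $p$ has a majority cycle.

*Step 2: the component is not cooperative.* Suppose that the switches are oriented so that $M\ge0$. By Step 1, this orientation is unique up to reversing all switches. A cyclic permutation $\sigma$ of three candidates has odd order, so it preserves the orientation. Thus $\sigma$ fixes $z=\sum_jd_j$. Also, $n_i(z)>0$ for every $i$.

Add a small positive multiple of $z$ to the uniform profile. The resulting profile $p$ is fixed by $\sigma$, and no $n_i$ vanishes on it. By Lemma 1, all cells around $p$ have the same label. By neutrality this ranking is fixed by $\sigma$, which is impossible.

*Step 3: if the component is reciprocal, then $f$ is Kemeny's rule.* Rescale so that $M$ is symmetric. A majority switch of $\{a,b\}$ now has $n=\kappa\mu_{ab}$ with $\kappa>0$. By symmetry of $M$, the factor $\kappa=\kappa_{ab}$ depends only on the pair.

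In the notation of Section 4.3, we have $L=V$ and $B(d_i,d_j)=M_{ij}$. Comparing values on majority switches shows that
$$B(u,u')=\tfrac12\sum_{\{a,b\}}\kappa_{ab}\,\mu_{ab}(u)\,\mu_{ab}(u')\qquad\text{for }u,u'\in V.$$
Let $p,q$ be generic. Apply (5) to their images under each permutation of the candidates, and add the inequalities. By neutrality, this gives
$$K\big(f(q)-f(p),\,q-p\big)\ge0.$$

For any ranking $y$, choose generic profiles $p$ with majority ranking $y$ and with margins tending to zero. In the limit, $K(f(q)-y,q)\ge0$. So $f(q)$ is a Kemeny ranking of $q$.

By continuity of $K$, at every profile $f$ returns only Kemeny rankings. It returns all of them, because a Kemeny ranking $x$ of $p$ is the unique Kemeny ranking near $(1-\varepsilon)p+\varepsilon x$, for every small $\varepsilon>0$.

*Conclusion.* If $f$ is not Kemeny's rule, then Theorem 1(b) applies. It gives NP-completeness and a network with no stable state. In that network, turn each zealot into a voter and join her to a new voter by a very heavy edge. Start both with the zealot's opinion. Since $f$ is majoritarian, neither ever changes it. A reachable stable state would thus give a stable state of the original network. ∎

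By Steps 1 and 2, no rule in this class guarantees stable states on directed networks.

**Example 4 (ranked pairs).** Ranked pairs is neutral, majoritarian, and polyhedral. Take margins for $ab,ac,bc,da,cd,bd$ proportional to $11,10,9,5,4,3$. Ranked pairs returns $dabc$, but $abcd$ has a higher Kemeny score. Further candidates can be added at the bottom of all votes. So the negative part of Theorem 2 applies for every $m\ge4$.

### 6.2 Societies with Several Rules

**Corollary 1.** *For $m\ge3$, some undirected network of Borda voters, Kemeny voters, and zealots has no stable state. Deciding existence for such networks is NP-complete.*

*Proof.* Raising $a$ above an adjacent candidate $b$ gives a Borda switch, whose function $n$ is the difference of the Borda scores of $a$ and $b$. Take such switches for $(a,b)$, $(b,c)$, and $(c,a)$. All off-diagonal entries between them equal $-1$. They form a negative triangle, so their component is not cooperative.

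Kemeny's majority switch for $(a,b)$ has arcs to and from the Borda switch for $(a,b)$, so it lies in the same component. It sends an arc to the Borda switch for $(b,c)$, but receives none from it. So the component is not reciprocal, and Theorem 1(b) applies. ∎

### 6.3 Games on Networks

Let $A\in\mathbb Q^{X\times X}$ be the payoff matrix of a symmetric two-player game. On an undirected network with integer weights, player $v$ receives
$$b_v(\xi_v)+\sum_uW_{vu}A(\xi_v,\xi_u),$$
where $b_v\in\mathbb Q^X$ describes her private preferences. Call $A$ *nondegenerate* if its *cross-differences* $(x-y)^{\top}A(x'-y')$ are nonzero for all $x\ne y$ and $x'\ne y'$.

**Theorem 3.** *A nondegenerate game $A$ has a pure Nash equilibrium on every weighted undirected network, for all private preferences, if and only if one of the following holds.*

1. *(Potential.) $A(x,y)=P(x,y)+\beta(y)$ for some symmetric $P$ and some function $\beta$.*
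2. *(Supermodularity.) For some linear order on $X$, all cross-differences with $x>y$ and $x'>y'$ are positive.*
3. *(Rank-one substitutes.) $A(x,y)=-\varphi(x)\psi(y)+\alpha(x)+\beta(y)$ for some functions $\alpha,\beta$, where $\varphi$ and $\psi$ are strictly increasing in a common linear order on $X$.*

*For every other nondegenerate $A$, deciding whether a pure equilibrium exists is NP-complete.*

*Proof.* Choose one vector $d=x-y$ for each pair of actions. Let $C$ be the matrix with entries $d^{\top}Ad'$. It has no zero entries, so it forms one component.

Maximizing $x^{\top}Ap+b(x)$ on generic profiles defines a polyhedral rule, all of whose outcomes are best responses. Up to rescaling and reversal, the switch matrix of a finite family of such rules arises from $C$ by deleting and repeating indices. If $C$ is reciprocal or cooperative, Theorem 1(a) therefore gives an equilibrium.

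Suppose that $C$ is neither. For each pair of actions, choose $b$ so that these two actions tie at the uniform profile and all others are strictly dominated. The outcomes of this rule are exactly the best responses. The resulting family has switch matrix $C$, up to repetitions, and a zealot is a player with a dominant action. So Theorem 1(b) gives nonexistence and NP-hardness. Membership in NP is immediate.

It remains to identify the matrices $C$ that are cooperative or reciprocal.

If $C$ is cooperative, the pairs can be oriented so that all entries are positive. This orientation has no directed cycle, since the vectors $d$ along a cycle sum to zero. So $C$ is cooperative exactly in case 2.

Next, $C$ is reciprocal exactly when there are $\lambda_d>0$ with
$$\lambda_d\,d^{\top}Ad'=\lambda_{d'}\,d'^{\top}Ad\qquad\text{for all }d,d'. \tag{7}$$
Write $\lambda_{xy}=\lambda_{yx}$ for the factor of the pair $\{x,y\}$. Let $\rho_x$ be row $x$ of $A$, viewed as a linear function on $V$. By nondegeneracy, the points $\rho_x$ are distinct. Summing (7) over $d=x-y,\ y-z,\ z-x$ gives
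$$\lambda_{xy}(\rho_x-\rho_y)+\lambda_{yz}(\rho_y-\rho_z)+\lambda_{zx}(\rho_z-\rho_x)=0.$$
So the three factors are equal whenever $\rho_x,\rho_y,\rho_z$ are not collinear.

Suppose that the points do not all lie on one line. For a collinear triple $\rho_x,\rho_y,\rho_z$, take $\rho_u$ off its line. Then $\lambda_{xy}=\lambda_{xu}=\lambda_{xz}$. Thus all factors are equal, and (7) says that $A$ is symmetric on $V$. Equivalently, $A(x,y)-A(y,x)=\beta(y)-\beta(x)$ for some $\beta$. This is case 1.

If all the points lie on one line, then $A(x,y)=\varphi(x)\psi(y)+\alpha(x)+\beta(y)$. Extending $\varphi,\psi$ linearly, condition (7) says that $\lambda_d\varphi(d)/\psi(d)$ is constant. This is possible exactly when $\varphi(d)/\psi(d)$ has constant sign. Ordering $X$ by $\psi$, a positive sign gives case 2 and a negative sign gives case 3.

Conversely, cases 1 and 3 satisfy (7), with $\lambda_d=1$ and $\lambda_d=\psi(d)/\varphi(d)$, respectively. ∎

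## 7 Outlook

For polyhedral rules, reciprocity and monotonicity, applied one component at a time, account for every guarantee that a stable state exists. Three questions remain open.

**Reaching a stable state.** The procedure in Lemma 2 changes the profiles that voters see, so it is not a diffusion process. For which cooperative families does some sequence of ordinary updates reach a stable state from every initial state?

**Opinion-dependent networks.** In society graphs, a voter's own opinion determines whom she hears. The sets of profiles at which different opinions are stable can then overlap or leave gaps. A classification would need a substitute for the switch matrix.

**Unweighted graphs and fixed tie-breaking.** Our negative results use edge weights, and one of the two reductions uses ties. The boundary of tractability may lie elsewhere when these are not available.

## References

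[1] S. Abian and A. B. Brown. A theorem on partially ordered sets, with applications to fixed point theorems. *Canadian Journal of Mathematics* 13, 1961.

[2] J. Aracena. Maximum number of fixed points in regulatory Boolean networks. *Bulletin of Mathematical Biology* 70, 2008.

[3] I. Ashlagi, M. Braverman, A. Hassidim, and D. Monderer. Monotonicity and implementability. *Econometrica* 78, 2010.

[4] M. Boudourides. Borda aggregation dynamics of preference orderings on networks. arXiv:2604.04209, 2026.

[5] R. Bredereck, A.-M. George, J. Israel, and L. Kellerhals. Single-peaked opinion updates. *IJCAI*, 2022.

[6] M. Brill, E. Elkind, U. Endriss, and U. Grandi. Pairwise diffusion of preference rankings in social networks. *IJCAI*, 2016.

[7] Z. Cao and X. Yang. The fashion game: Network extension of Matching Pennies. *Theoretical Computer Science* 540–541, 2014.

[8] D. Chistikov, G. Lisowski, M. Paterson, and P. Turrini. Convergence of opinion diffusion is PSPACE-complete. *AAAI*, 2020.

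[9] P. Dubey, O. Haimanko, and A. Zapechelnyuk. Strategic complements and substitutes, and potential games. *Games and Economic Behavior* 54, 2006.

[10] P. Faliszewski, R. Gonen, M. Koutecký, and N. Talmon. Opinion diffusion and campaigning on society graphs. arXiv:2010.00651, 2020.

[11] A. S. Fraenkel. Planar kernel and Grundy with $d\le3$, $d_{out}\le2$, $d_{in}\le2$ are NP-complete. *Discrete Applied Mathematics* 3, 1981.

[12] M. Gilboa. A characterization of complexity in public goods games. *ICALP*, 2024.

[13] E. Goles and J. Olivos. Periodic behaviour of generalized threshold functions. *Discrete Mathematics* 30, 1980.

[14] E. Goles, P. Montealegre, V. Salo, and I. Törmä. PSPACE-completeness of majority automata networks. *Theoretical Computer Science* 609, 2016.

[15] R. Gopalakrishnan, J. R. Marden, and A. Wierman. Potential games are necessary to ensure pure Nash equilibria in cost sharing games. *Mathematics of Operations Research* 39, 2014.

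[16] T. Harks and M. Klimm. On the existence of pure Nash equilibria in weighted congestion games. *Mathematics of Operations Research* 37, 2012.

[17] D. Monderer and L. S. Shapley. Potential games. *Games and Economic Behavior* 14, 1996.

[18] C. Moore and J. M. Robson. Hard tiling problems with simple tiles. *Discrete & Computational Geometry* 26, 2001.

[19] E. Mossel, A. D. Procaccia, and M. Z. Rácz. A smooth transition from powerlessness to absolute power. *Journal of Artificial Intelligence Research* 48, 2013.

[20] C. Papadimitriou and B. Peng. Public goods games in directed networks. *EC*, 2021.

[21] S. Poljak and M. Sůra. On periodical behaviour in societies with symmetric influences. *Combinatorica* 3, 1983.

[22] S. Poljak and D. Turzík. On an application of convexity to discrete systems. *Discrete Applied Mathematics* 13, 1986.

[23] A. Richard. Negative circuits and sustained oscillations in asynchronous automata networks. *Advances in Applied Mathematics* 44, 2010.

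[24] I. Rival. A fixed point theorem for finite partially ordered sets. *Journal of Combinatorial Theory, Series A* 21, 1976.

[25] M. Saks and L. Yu. Weak monotonicity suffices for truthfulness on convex domains. *EC*, 2005.

[26] A. Tarski. A lattice-theoretical fixpoint theorem and its applications. *Pacific Journal of Mathematics* 5, 1955.

[27] D. M. Topkis. Equilibrium points in nonzero-sum $n$-person submodular games. *SIAM Journal on Control and Optimization* 17, 1979.

[28] H. P. Young and A. Levenglick. A consistent extension of Condorcet's election principle. *SIAM Journal on Applied Mathematics* 35, 1978.
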